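\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]

\begin{document}
\title{A short proof of relaxed uniform controllability for semidiscrete
self-adjoint parabolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Nguyen's theorem on Galerkin approximations of a
self-adjoint parabolic system that is null controllable with $L^q$ controls.
Let $1/p+1/q=1$. Suppose that the control operator has degree of unboundedness
$\gamma<1/p$ and that the scheme satisfies three stationary estimates, which
follow from Nguyen's assumptions. Then an $L^p$ observability inequality with
remainder $h^\beta$ holds uniformly in the mesh size $h$. For $p>1$, a penalized
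minimization gives controls that converge weakly, up to a subsequence, to a null
control. The earlier proof rests on an error estimate for the discrete semigroup
with nonsmooth data. We avoid it by letting the discrete solution become smooth
for a short time and then applying the continuous observability inequality to its
elliptic reconstruction. This step works for every $\gamma<1$.
\end{abstract}

\section{Introduction}

Let $X$ and $U$ be real Hilbert spaces. We study the control system
\begin{equation}\label{sys}
\dot y(t)=Ay(t)+Bu(t),\qquad y(0)=y_0,
\end{equation}
where $A$ is the self-adjoint generator of a semigroup $S(t)$ on $X$ and $B$ may
be unbounded. Its Galerkin approximations are
\begin{equation}\label{sysh}
\dot y_h(t)=A_hy_h(t)+B_hu_h(t),\qquad y_h(0)=P_hy_0 .
\end{equation}
Null controllability can be lost under discretization (see \cite{Zua06}). One
therefore looks for controls $u_h$ that stay bounded while $y_h(T)\to0$. The dual
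property is an observability inequality with a remainder that vanishes with $h$.

Labb\'e and Tr\'elat \cite{LT06} proved such an inequality in $L^2$, with remainder
$h^\beta$, when the degree of unboundedness $\gamma$ of $B$ is less than $1/2$.
Nguyen \cite[Theorem~3]{Ng11} adapted their method to $L^p$ and
$1/2\le\gamma<1/p$. That proof starts from the nonsmooth data estimate
\begin{equation}\label{old}
\|e^{tA_h}P_h-P_hS(t)\|\le Ch^s/t,
\end{equation}
quoted from \cite{LT06,LT00}. Two interpolation arguments turn \eqref{old} into a
bound for the difference of the discrete and continuous observations. A parameter
is then chosen to make the singularity of this bound at $t=0$ integrable.

For particular equations, discrete Carleman estimates give much smaller remainders
\cite{BHL10}. L\"u and Wang \cite{LW26} recently derived such estimates from a
continuous Carleman estimate and weighted approximation properties. Neither is
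available here, where \eqref{sys} is only known to be null controllable.

In this article we prove Nguyen's theorem without \eqref{old} and without the two
interpolation arguments. The observability inequality for \eqref{sys} does not
involve the size of the initial datum, so \textbf{there is no need to compare two
solutions with the same initial datum}. We wait for a time $\tau=h^\beta$. From
then on, the elliptic reconstruction of the discrete solution satisfies the
continuous equation up to a source of size $\tau$. We apply the continuous
inequality on $(\tau,T+\tau)$, and returning to $(0,T)$ costs another error of size
$\tau$. All the errors in this comparison are bounded pointwise in time. As a
result, the observability inequality needs only $\gamma<1$ in place of
$\gamma<1/p$. We also prove the convergence assertions of the theorem, for which
\cite{Ng11} gives no details. Remark~\ref{printed} discusses two points in the
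printed statement: some exponents, and the case $p=1$.

Elliptic reconstruction is due to Makridakis and Nochetto \cite{MN03}, and its
combination with Duhamel's formula is familiar in a posteriori analysis
\cite{DLM09}. The transfer of Carleman estimates in \cite{LW26} uses a shifted
reconstruction and is the closest use of this idea in control that we know. The
construction of the controls is the penalized duality method
\cite{CGL94,Boy13}, as in \cite{LT06,Ng11}. Our contribution is to combine the
reconstruction with the time shift.

Section 2 recalls the duality between control and observation. The theorem is
stated in Section 3 and proved in Section 4. Section 5 gives an example. The
Appendix checks that the assumptions of \cite{Ng11} imply ours.

\section{A short review of controllability and duality}

Let $B\in\mathcal L(U,D(A)')$, $1\le p<\infty$ and $1/p+1/q=1$. For
$u\in L^q(0,T;U)$, the mild solution of \eqref{sys} is determined by
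\begin{equation}\label{mild}
\langle y(t),\psi\rangle=\langle y_0,S(t)\psi\rangle
+\int_0^t\langle u(r),B^*S(t-r)\psi\rangle\,dr,\qquad\psi\in D(A).
\end{equation}
The system is \emph{null controllable in time $T$ with $L^q$ controls} if for each
$y_0\in X$ some such $u$ gives $y(T)=0$. This implies the classical inequality
\begin{equation}\label{obs}
\|S(T)\psi\|^p\le C\int_0^T\|B^*S(t)\psi\|^p\,dt,\qquad\psi\in D(A).
\end{equation}
Indeed, consider the $\psi$ for which this integral is at most $1$. If $u$ is a
null control for $y_0$, then \eqref{mild} gives
$|\langle y_0,S(T)\psi\rangle|\le\|u\|_{L^q}$. By the uniform boundedness
principle these vectors $S(T)\psi$ form a bounded set, and \eqref{obs} follows by
homogeneity.

\section{The main result}

Throughout, $C$ denotes constants independent of $h\in(0,h_0)$. We make the
following assumptions.

\medskip
\noindent\textbf{(A1)} $A$ is self-adjoint, and $L:=\omega I-A\ge c_0I$ for some
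$\omega\in\mathbb R$ and $c_0>0$.

\medskip
\noindent\textbf{(A2)} $B^*\in\mathcal L(D(L^\gamma),U)$ for some $\gamma\in[0,1)$.

\medskip
\noindent\textbf{(A3)} $X_h\subset D(L^{1/2})$ and $U_h\subset U$ are finite
dimensional subspaces, with the norms of $X$ and $U$ and with orthogonal
projections $P_h$ and $Q_h$. The map $B_h:U_h\to X_h$ is linear, and
$A_h=\omega I-L_h$, where $L_h:X_h\to X_h$ is defined by
\[
\langle L_hv,v'\rangle=\langle L^{1/2}v,L^{1/2}v'\rangle,\qquad v,v'\in X_h .
\]
In particular $A_h^*=A_h$ and $L_h\ge c_0I$.

\medskip
\noindent\textbf{(A4)} For some $s>0$, the operators $G=L^{-1}$ and
$G_h=L_h^{-1}P_h$ on $X$ satisfy
\[
\|G-G_h\|\le Ch^s,\qquad
\|B^*G-B_h^*G_h\|\le Ch^{s(1-\gamma)},\qquad
\|B_h^*\|\le Ch^{-s\gamma}.
\]

The setting of \cite{Ng11} is a special case. There the maps
$\tilde P_h:X_h\to X$ and $\tilde Q_h:U_h\to U$ are isometries with adjoints $P_h$
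and $Q_h$, so we may regard them as inclusions. The assumptions of \cite{Ng11} then
contain (A1)--(A3), with $1/2\le\gamma<1/p$ and
\[
B_h^*=Q_hB^*N|_{X_h},\qquad N=L^{1/2-\gamma}.
\]
They also contain the following estimates, numbered (35), (46), (36), (38) and (42)
there:
\begin{gather}
\|(I-NP_h)G\|+\|P_hG-G_h\|\le Ch^s,\label{N1}\\
\|L^\gamma(I-NP_h)G\|+\|(I-Q_h)B^*G\|\le Ch^{s(1-\gamma)},\label{N2}\\
\|B^*NP_h\|\le Ch^{-s\gamma}.\label{N3}
\end{gather}

\begin{Lemma}\label{lem}
In this setting, \eqref{N1}--\eqref{N3} imply {\rm(A4)}.
\end{Lemma}

The proof consists of two algebraic identities and is given in the Appendix.

\begin{Theorem}\label{main}
Assume {\rm(A1)--(A4)}. Let $1\le p<\infty$ and $1/p+1/q=1$, and suppose that
\eqref{sys} is null controllable in time $T>0$ with $L^q$ controls. Put
$\beta=s(1-\gamma)/3$ and $h_1=\min(h_0,1)$. There are constants $c,C',M>0$ such
that the following holds for $0<h<h_1$.
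\begin{enumerate}
\item[\rm(i)] For every $\psi_h\in X_h$,
\begin{equation}\label{obsh}
c\,\|e^{TA_h}\psi_h\|^p\le\int_0^T\|B_h^*e^{tA_h}\psi_h\|^p\,dt
+h^\beta\|\psi_h\|^p=:E_h(\psi_h).
\end{equation}
\item[\rm(ii)] If $p\gamma<1$, then $E_h(\psi_h)\le C'\|\psi_h\|^p$ for every
$\psi_h\in X_h$.
\item[\rm(iii)] Suppose that $p\gamma<1$ and $p>1$, and let $y_0\in X$. The
functional
\[
J_h(\psi_h)=\frac1pE_h(\psi_h)+\langle e^{TA_h}\psi_h,P_hy_0\rangle
\]
has a unique minimizer $\varphi_h\in X_h$. Write $j(v)=\|v\|^{p-2}v$, with
$j(0)=0$, and let $y_h$ solve \eqref{sysh} with the control
\[
u_h(t)=j\big(B_h^*e^{(T-t)A_h}\varphi_h\big).
\]
Then $y_h(T)=-h^\beta j(\varphi_h)$, and
\begin{equation}\label{bounds}
\begin{gathered}
\int_0^T\|u_h\|^q\,dt+h^\beta\|\varphi_h\|^p\le M^q\|y_0\|^q,\\
\|y_h(T)\|\le Mh^{\beta/p}\|y_0\|.
\end{gathered}
\end{equation}
Every sequence $h\to0$ has a subsequence along which $u_h$ converges weakly in
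$L^q(0,T;U)$ to some $u$, with $\|u\|_{L^q}\le M\|y_0\|$. The corresponding
solution $y$ of \eqref{sys} satisfies $y(T)=0$, and $y_h\to y$ strongly in
$L^q(0,T;X)$ along this subsequence.
\end{enumerate}
\end{Theorem}

\begin{Remark}\label{printed}
By Lemma~\ref{lem}, Theorem~3 of \cite{Ng11} is the case $1/2\le\gamma<1/p$, up to
two points.

First, the bounds printed there have $\int\|u_h\|^p$ and $\int\|u\|^p$ in place of
the $q$-th powers, and $(M\|y_0\|)^{1/(p-1)}$ in place of $M\|y_0\|$ in the bound
for $y_h(T)$. Since $p<2<q$, they follow from ours by H\"older's inequality after
enlarging $M$. This can be done for each fixed $y_0$, and uniformly for
$\|y_0\|\ge1$. The printed bounds cannot be uniform as $y_0\to0$ unless their left
sides vanish, because $u_h$ and $y_h$ are homogeneous of degree one in $y_0$.

Second, for $p=1$ only (i) and (ii) can be meant. The exponent $1/(p-1)$ is then
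undefined. Moreover $J_h$ is positively homogeneous of degree one, and it is
unbounded below when $y_0$ is a large multiple of a nonzero vector of $X_h$.
\end{Remark}

\begin{Remark}\label{degenerate}
We work with (A4) because \eqref{N1} holds only if $N=I$, that is, only if
$\gamma=1/2$ or $L=I$. Indeed, \eqref{N1} gives $NP_h\to I$ strongly, so
$\langle Nx,x\rangle=\lim\|P_hNx\|^2\le\|Nx\|^2$ for all $x$. As $N$ is positive
and injective, $N\ge I$. Then $P_h\to N^{-1}$ strongly, so $N^{-1}$ is an
invertible projection and $N=I$. We make no use of this fact. Section 5 shows that
(A4) can be met for every $\gamma\in[0,1)$.
\end{Remark}

\section{Proof of the main result}

\begin{proof}
Put $S_h(t)=e^{tA_h}P_h$. The spectral theorem gives
\begin{equation}\label{smooth}
\|L^aS(t)\|+\|L_h^aS_h(t)\|\le Ct^{-a},\qquad 0\le a\le2,\quad 0<t\le T+1.
\end{equation}
In particular $\|B^*S(t)\|\le Ct^{-\gamma}$ by (A2).

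\medskip
\noindent\textbf{1. The reconstruction.}
By homogeneity, it suffices to prove (i) and (ii) for $\|\psi_h\|=1$. Set
\[
z(t)=e^{tA_h}\psi_h,\qquad w(t)=GL_hz(t).
\]
The function $w$ is smooth with values in $D(A)$. From $z=G_hL_hz$,
$\dot w=\omega w-GL_h^2z$ and $Aw=\omega w-L_hz$ we get
\begin{gather*}
w-z=(G-G_h)L_hz,\qquad B^*w-B_h^*z=(B^*G-B_h^*G_h)L_hz,\\
\dot w-Aw=(G_h-G)L_h^2z .
\end{gather*}
Hence, by (A4) and \eqref{smooth}, for $0<t\le T+1$,
\begin{equation}\label{lift}
\|w-z\|\le\frac{Ch^s}{t},\quad
\|B^*w-B_h^*z\|\le\frac{Ch^{s(1-\gamma)}}{t},\quad
\|\dot w-Aw\|\le\frac{Ch^s}{t^2}.
\end{equation}

\medskip
\noindent\textbf{2. Proof of (ii).}
We show, for any $\gamma\in[0,1)$, that
\begin{equation}\label{dom}
\|B_h^*S_h(t)\|\le Ct^{-\gamma},\qquad 0<t\le T+1 .
\end{equation}
For $t\le h^s$ this follows from $\|B_h^*\|\le Ch^{-s\gamma}$. For $t\ge h^s$ we
have $\|w\|\le C$ by \eqref{lift}, and $\|Lw\|=\|L_hz\|\le C/t$. By (A2) and
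H\"older's inequality for the spectral measure of $L$,
\[
\|B_h^*z\|\le C\|w\|^{1-\gamma}\|Lw\|^\gamma+Ch^{s(1-\gamma)}t^{-1}\le Ct^{-\gamma}.
\]
When $p\gamma<1$, integrating the $p$-th power of \eqref{dom} gives (ii).

\medskip
\noindent\textbf{3. Proof of (i).}
Let $\tau=h^\beta\le1$. Since $h^s\le h^{s(1-\gamma)}=\tau^3$, all three
quantities in \eqref{lift} are at most $C\tau$ on $[\tau,T+\tau]$. Put
$\psi=w(\tau)\in D(A)$. Duhamel's formula reads
\begin{equation}\label{duh}
w(t+\tau)-S(t)\psi=\int_0^tS(t-r)\,(\dot w-Aw)(r+\tau)\,dr .
\end{equation}
As $\gamma<1$, \eqref{smooth} shows that the right side has norm at most $C\tau$ in
$D(L^\gamma)$. So for $0\le t\le T$,
\begin{equation}\label{close}
\|z(t+\tau)-S(t)\psi\|+\|B_h^*z(t+\tau)-B^*S(t)\psi\|\le C\tau .
\end{equation}
On $[T,T+\tau]$, both $\|\dot z\|$ and $\|B_h^*z\|$ are at most $C$, by
\eqref{smooth} and \eqref{dom}. Using these bounds, \eqref{close} and \eqref{obs},
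we obtain
\begin{align*}
\|z(T)\|^p&\le C\|S(T)\psi\|^p+C\tau^p
\le C\int_0^T\|B^*S(t)\psi\|^p\,dt+C\tau^p\\
&\le C\int_\tau^{T+\tau}\|B_h^*z\|^p\,dt+C\tau^p
\le C\int_0^T\|B_h^*z\|^p\,dt+C\tau .
\end{align*}
This is \eqref{obsh}.

\medskip
\noindent\textbf{4. The controls.}
From now on $p>1$ and $p\gamma<1$. The functional $J_h$ is $C^1$, strictly convex
and coercive on $X_h$, so it has a unique minimizer $\varphi_h$. Its gradient
vanishes there:
\[
e^{TA_h}P_hy_0+\int_0^Te^{tA_h}B_h\,j(B_h^*e^{tA_h}\varphi_h)\,dt
+h^\beta j(\varphi_h)=0 .
\]
This says that $y_h(T)=-h^\beta j(\varphi_h)$. Taking the inner product with
$\varphi_h$ and using \eqref{obsh}, we find, with $M=c^{-1/p}$,
\[
E_h(\varphi_h)=-\langle e^{TA_h}\varphi_h,y_0\rangle
\le M\|y_0\|\,E_h(\varphi_h)^{1/p}.
\]
Thus $E_h(\varphi_h)\le M^q\|y_0\|^q$. Since $\|j(v)\|^q=\|v\|^p$, this is the first
bound in \eqref{bounds}. The second follows from
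$\|y_h(T)\|=h^{\beta/p}(h^\beta\|\varphi_h\|^p)^{1/q}$. As $L^q(0,T;U)$ is
reflexive, we may pass to a subsequence along which $u_h\rightharpoonup u$, and
then $\|u\|_{L^q}\le M\|y_0\|$.

\medskip
\noindent\textbf{5. The limit.}
We use the standard argument for norm resolvent convergence
(cf.\ \cite[Theorem~VIII.20]{RS80}). Fix $t\in(0,T]$. The function
$f(\lambda)=\lambda^{-1}e^{t(\omega-1/\lambda)}$, with $f(0)=0$, is continuous on
$[0,1/c_0]$. This interval contains the spectra of the self-adjoint operators $G$
and $G_h$. Since $G_h\to G$ in norm, uniform approximation of $f$ by polynomials
gives
\[
L_hS_h(t)=f(G_h)\longrightarrow f(G)=LS(t)\quad\text{in norm.}
\]
Multiply on the left by $G_h\to G$, or by $B_h^*G_h\to B^*G$. We get
$S_h(t)\to S(t)$ and $B_h^*S_h(t)\to B^*S(t)$ in norm. By \eqref{dom} and dominated
convergence,
\begin{equation}\label{conv}
\int_0^T\|B_h^*S_h(r)-B^*S(r)\|^p\,dr\longrightarrow0 .
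\end{equation}

Define $\Phi^t:L^q(0,T;U)\to X$ by $\Phi^tv=\int_0^t(B^*S(t-r))^*v(r)\,dr$, and
define $\Phi_h^t$ in the same way from $B_h^*S_h$. Then
\[
y(t)=S(t)y_0+\Phi^tu,\qquad y_h(t)=S_h(t)y_0+\Phi_h^tu_h .
\]
By \eqref{conv} and H\"older's inequality, $\Phi_h^t\to\Phi^t$ in norm. Each
$\Phi_h^t$ has finite rank, so $\Phi^t$ is compact. Therefore
$\Phi_h^tu_h\to\Phi^tu$, and $y_h(t)\to y(t)$ strongly for every $t\in(0,T]$. At
$t=T$, \eqref{bounds} gives $y(T)=0$. Finally, $\|y_h(t)\|\le C\|y_0\|$ by
\eqref{dom} and \eqref{bounds}, so $y_h\to y$ in $L^q(0,T;X)$ by dominated
convergence.
\end{proof}

\begin{Remark}
The theorem in \cite{Ng11} asserts only that some $\beta>0$ exists, and its proof
allows $\beta<s(1-p\gamma)$. We chose $\beta$ to keep Step 3 short. If
$1/2\le\gamma<1/p$ and $p>1$, the same argument allows every
$\beta\in(0,s(1-\gamma)]$. To see this, take $\tau=h^{s(1-\gamma)}$, so that
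$h^s\le\tau^2$. On $[\tau,T+\tau]$, \eqref{lift} gives
\[
\sup\|w-z\|+\int\|B^*w-B_h^*z\|^p\,dt+\int\|\dot w-Aw\|\,dt\le C\tau .
\]
Since $t^{-\gamma}\in L^p(0,T)$, Young's inequality bounds \eqref{duh} by $C\tau$
in $L^\infty(0,T;X)$ and in $L^p(0,T;D(L^\gamma))$. The last display of Step 3 then
holds with $\tau$ in place of $\tau^p$. For $p=1$ a factor $1+|\log\tau|$ appears,
and (i) holds for every $\beta\in(0,s(1-\gamma))$.
\end{Remark}

\section{Example: the heat equation with Dirichlet boundary control}

Suppose that (A1) and (A2) hold and that $G$ is compact. Let $X_h$ be spanned by
the eigenvectors of $L$ with eigenvalues at most $h^{-2}$. Put $U_h=B^*X_h$ and
$B_h^*=B^*|_{X_h}$. Then $G-G_h=(I-P_h)G$, and for $0\le a\le1$,
\[
\|L^a(I-P_h)G\|\le h^{2(1-a)},\qquad\|L^aP_h\|\le h^{-2a}.
\]
Hence (A3) and (A4) hold with $s=2$, whatever the value of $\gamma\in[0,1)$.

Consider in particular $\dot y=y_{xx}$ on $(0,1)$, with the two boundary values as
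controls. Here $X=L^2(0,1)$, $U=\mathbb R^2$ and $B^*\psi=-\partial_\nu\psi$, and
(A2) holds for every $\gamma\in(3/4,1)$. This system is null controllable in any
time $T$ with bounded controls. To obtain them, let the solution evolve freely up
to $T/2$ and extend it by zero to $(-1,2)$. Steer it to zero on that interval by an
$L^2$ source supported in $(1,2)$, which is possible by \cite{LR95}, and take the
traces at $0$ and $1$.

For the spectral scheme above, all of Theorem~\ref{main} therefore applies when
$4<q<\infty$. Part (i) applies for every $p\in[1,\infty)$, including $p=2$.

\section*{Appendix: proof of the lemma}

\begin{proof}
The operator $N$ is bounded because $\gamma\ge1/2$. Since $G_h(I-P_h)=0$,
\[
G(I-P_h)=\big[(I-NP_h)G+N(P_hG-G_h)\big](I-P_h).
\]
By \eqref{N1} this operator has norm at most $Ch^s$, and so does its adjoint
$(I-P_h)G$. Adding $P_hG-G_h$ to the adjoint gives the first estimate in (A4). The
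third follows at once from \eqref{N3}. For the second, write
\[
B^*G-B_h^*G_h=(I-Q_h)B^*G+Q_hB^*(I-NP_h)G+B_h^*(P_hG-G_h).
\]
The first two terms have norm at most $Ch^{s(1-\gamma)}$ by \eqref{N2} and (A2).
The last has norm at most $Ch^{-s\gamma}h^s$ by \eqref{N3} and \eqref{N1}.
\end{proof}

\section{Conclusion}

For Galerkin approximations of a null controllable self-adjoint system, the relaxed
observability inequality follows from the stationary estimates (A4) and one use of
Duhamel's formula on a shifted time interval. The condition $p\gamma<1$ enters only
in parts (ii) and (iii) of the theorem. As in \cite{LT06,Ng11}, we do not claim
uniform exact null controllability of the discrete systems.

\end{document}
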